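# On the Exact Number of Observations Needed to Find Non-Defective Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to find $L$ non-defective items in a population of $N$ items, $K$ of which are defective, when the inputs are independent and identically distributed. The result covers Bernoulli group testing under any finite-output noise that depends on the number of defectives in the pool, and compressive sensing with Gaussian inputs and a smooth output channel. It holds for $K=N^{\theta+o(1)}$, $0<\theta\le1$, and for every $L$ from a constant fraction of $N$ up to $N-K$. The probability of error falls from one to zero at $c^*K\log N$ observations, where $c^*$ is explicit. One of two decoding schemes attains this threshold. The direct scheme scores each item separately, and the indirect scheme first estimates the defective set. No other decoder improves on the better of the two. The main step is a decoupling theorem for general sparse signal models: until the defective set can be approximately recovered, the inputs of all the other items are useless for judging a given item, even on polynomially rare events. In that whole range, separate decoding in group testing and marginal screening in regression are optimal among all decoders.

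## I. Introduction

In a sparse signal model, the output depends on only $K$ of $N$ input variables. These variables are called *active*, or defective. Many tasks require only a large set of variables that is free of active ones. A cognitive radio needs some vacant channels, and a supplier needs a clean shipment. A statistician who screens variables wants to discard most of them without losing a relevant one [4].

Sharma and Murthy [1] posed this *inactive subset recovery* problem in the general model of [3]. They asked how many observations it takes, and how much is gained by looking for inactive variables directly instead of first finding the active set. This paper answers both questions, with exact constants.

*Related work:* For $L$ proportional to $N$, the lower bound of [1], which comes from Fano's inequality, is at most of order $K$. For group testing with dilution noise, the lower and upper bounds of [1] have orders $K/\log K$ and $K^2$. The upper bound was reduced to $O(K\log K)$ in [2]. Counting bounds for list decoding appear in [9], and noiseless tests with slightly enlarged supersets of the defective set are treated in [10]. The case $L=N-K$ is exact recovery. Its threshold under Bernoulli designs is known for noiseless tests [11], [12] and for symmetric noise [13].

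Scoring each variable separately goes back to [5]. It is analyzed for group testing in [6], and for regression in [4], [7], [8], where it is also called sure independence screening. It is usually adopted for its speed, at a presumed cost in accuracy. The *all-or-nothing* results [14]–[17] show, in several models, that no constant fraction of the active set can be recovered below a critical number of observations. They do not decide the present problem. Most inactive variables can be recognized well below that number, and success depends on the few active variables that look most nearly inactive.

Our main contributions are as follows:

1. We prove that, below the all-or-nothing threshold, the inputs of any fixed number of active variables decouple from all the other inputs, outside an event of superpolynomially small probability (Theorem 3).
2. We analyze an indirect and a direct scheme (Theorems 1 and 2), and prove a matching strong converse for every decoder (Theorem 4).
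3. We evaluate the threshold for the noise models of [1], which closes the gaps in [1], [2], and for compressive sensing.

When $L/N$ tends to a constant in $(0,1)$, a positive fraction of the inactive variables may be left out, and $D_0,D_1$ below are finite, the threshold is
$$
\min\left\{\frac{K\log K}{D_0},\ \max\left\{\frac{K\log (N/K)}{I},\ \frac{K\log K}{D_1}\right\}\right\}. \tag{1}
$$
Here $I$ is the mutual information of one observation. The quantities $D_0$ and $D_1$ are divergences taken in the reverse direction, as in the lautum information of [18].

Section II gives the model. Sections III and IV state the sufficient and necessary conditions, and Section V applies them. Section VI contains the proofs, and Section VII concludes.

**Notation:** Logarithms are natural, $[N]=\{1,\dots,N\}$, and $C$ denotes constants independent of $N$. We write $H_b$ and $d(\cdot\|\cdot)$ for binary entropy and divergence. An event holds *w.h.p.* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its probability is $1-N^{-\omega(1)}$. Polynomially many events of the latter kind can be intersected. The symbol $\tilde O$ hides powers of $\log N$.

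## II. Problem Setup

The active set $S$ is a uniform $K$-subset of $[N]$. The $M\times N$ input matrix $\mathbf X$ has i.i.d. entries $X_{ti}\sim Q$ and columns $\mathbf X_i$. The outputs $\mathbf y=(Y_1,\dots,Y_M)$ are conditionally independent. The output $Y_t$ has a known density $P(y\mid X_{tS})$, symmetric in the $K$ active inputs. A decoder maps $(\mathbf X,\mathbf y)$ to a set $S_H$ of $L$ items, and
$$P_e\triangleq\mathbb P(S_H\cap S\ne\emptyset).$$

We assume that, for fixed $\theta\in(0,1]$, $\alpha>0$ and $b\in[0,1]$,
$$
K=N^{\theta+o(1)},\qquad L\ge\alpha N,\qquad n\triangleq N-K-L+1=N^{1-b+o(1)}.
$$
Finding a fixed fraction, less than one, of the inactive items corresponds to $b=0$. Exact recovery corresponds to $b=1$. Unless stated otherwise, $M=(c+o(1))K\log N$ for a fixed $c>0$.

In the two models of main interest, $Y_t\sim W(\cdot\mid Z_t)$, where $Z_t=\sum_{i\in S}X_{ti}$ and $W$ does not depend on $N$.

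**Model GT (group testing).** The inputs are Bernoulli with parameter $p=\nu/K$, for fixed $\nu>0$. The laws $W(\cdot\mid z)$, $z=0,1,\dots$, are arbitrary distributions on a finite alphabet. Let $\pi$ be the Poisson($\nu$) law and $\bar W_k=\sum_z\pi_zW(\cdot\mid z+k)$. Put $I=I(Z;Y)$ for $Z\sim\pi$, and, for $0<s<1$,
$$
e_0(s)=\nu\Big[1-\sum_y\bar W_0(y)^{1-s}\bar W_1(y)^s\Big],\qquad
e_1(s)=\nu\Big[1-\sum_{z,y}\pi_zW(y|z)^{1-s}W(y|z+1)^s\Big].
$$

**Model CS (compressive sensing).** The inputs are $\mathcal N(0,1/K)$. The density $W$ is positive, and the second and third $z$-derivatives of $\log W(y|z)$ are uniformly bounded. This includes linear measurements in Gaussian noise, noisy one-bit (probit) measurements and logistic regression. Let $Z\sim\mathcal N(0,1)$, $m(y)=\mathbb E[Z\mid Y=y]$ and $\psi(y,z)=\partial_z\log W(y|z)$. Put $I=I(Z;Y)$ and
$$
e_0(s)=\tfrac12s(1-s)\,\mathbb E\,m(Y)^2,\qquad e_1(s)=\tfrac12s(1-s)\,\mathbb E\,\psi(Y,Z)^2 .
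$$

We assume $I>0$. The functions $e_0$ and $e_1$ are concave and differentiable. They are the Chernoff exponents for testing one item when the other active items are unknown and known, respectively. Define $D_k=\sup_s e_k(s)/s$ and
$$
\Gamma_b(e)=\inf_{0<s<1}\frac{s\theta+(1-s)b}{e(s)},\qquad c_0=\Gamma_b(e_0),\quad c_1=\Gamma_b(e_1),\quad c_I=\frac{1-\theta}{I}.
$$
The value $\infty$ is allowed. The threshold will be
$$
c^*\triangleq\min\{c_0,\max\{c_I,c_1\}\}. \tag{2}
$$

We also need some likelihood ratios, which are defined in the general model. Let $P_Y$ be the density of one output, and let $g=P(y\mid x_1,\dots,x_K)/P_Y(y)$. Let $g_j(x_1,\dots,x_j,y)$ be the $Q$-average of $g$ over the other $K-j$ inputs. For $|J|\le K$, put
$$
G(J)=\prod_{t=1}^M g_{|J|}(X_{tJ},Y_t),\qquad \lambda_i=\log G(\{i\}).
$$
Let $\mathbb Q$ be the law under which $\mathbf X$ and $\mathbf y$ keep their marginals but are independent. Given $J\subseteq S$, the pair $(\mathbf X_J,\mathbf y)$ has density $G(J)$ with respect to $\mathbb Q$. Expressions such as $\mathbb E g_j^\rho$ refer to active inputs, so that $\mathbb Eg_j^\rho=\mathbb E_{\mathbb Q}g_j^{1+\rho}$ and $\mathbb Eg_j^{-1}\le1$. Averaging over inactive columns gives
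$$
\mathbb E[G(J)\mid S,\mathbf X_S,\mathbf y]=G(J\cap S). \tag{3}
$$

## III. Sufficient Number of Observations

Both schemes assign a score to every item and return the $L$ items with the lowest scores.

### A. Decoding Scheme 1: Estimate the Active Set First

For each item $i$, the *indirect* scheme proceeds as follows.

1. Find a $(K-1)$-subset $\hat S_i$ of $[N]\setminus\{i\}$ that maximizes $G$. Put $\hat Z_t=\sum_{j\in\hat S_i}X_{tj}$.
2. Compute the score
$$
\hat\lambda_i=\sum_tX_{ti}\log\frac{W(Y_t|\hat Z_t+1)}{W(Y_t|\hat Z_t)}\quad\text{(GT)},\qquad
\hat\lambda_i=\langle\mathbf X_i,\hat{\boldsymbol\psi}\rangle-\frac{\|\hat{\boldsymbol\psi}\|^2}{2K}\quad\text{(CS)},
$$
where $\hat\psi_t=\psi(Y_t,\hat Z_t)$.

In Model GT the decoder begins by replacing each outcome, with a small fixed probability, by a uniform symbol. It then works with the resulting channel, whose entries are bounded away from zero. Refining a rough estimate by single-item tests is a familiar device [19], as is its leave-one-out form [20].

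**Theorem 1.** *In both models, if $c>\max\{c_I,c_1\}$, the indirect scheme achieves $P_e\to0$.*

*Proof:* See Sec. VI-B.

### B. Decoding Scheme 2: Score Each Item Directly

The *direct* scheme uses the score $\lambda_i$. This score involves only $\mathbf y$ and column $i$, so the scheme needs $MN$ evaluations of $g_1$.

**Theorem 2.** *In both models, if $c>c_0$, the direct scheme achieves $P_e\to0$.*

*Proof:* See Sec. VI-B.

Theorem 2 is a Chernoff bound of a standard kind. Its interest lies in the converse that follows.

## IV. Necessary Number of Observations

The central result holds in the general model, where $Q$ and the channel may depend on $N$. Fix $r\ge1$. Split the active inputs of one observation into $\xi$, the first $r$ of them, and $U$, the rest. Given $(\xi,Y)$, the density of $U$ with respect to $Q^{K-r}$ is
$$f(\cdot)=g(\xi,\cdot,Y)/g_r(\xi,Y).$$
Draw $\xi'$ afresh from the law of $\xi$ given $Y$, and let $f'$ be the corresponding density. We use two conditions.

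**(H1)** $\mathbb E\log g\to I\in(0,\infty)$, and $\mathbb Eg^{\rho_0}=O(1)$ for some $\rho_0\in(0,1]$.

**(H2)** A single input matters either rarely or weakly. That is, one of the following holds:

- (a) some symbol has $Q$-probability $1-O(1/K)$, and $f$ is uniformly bounded;
- (b) w.o.p., $|f(U)-f'(U)|\le\sigma\,(f(U)+f'(U))$, for a deterministic $\sigma=\tilde O(K^{-1/2})$.

Models GT and CS satisfy these conditions for every $r$ (Lemma 1).

**Theorem 3.** *Assume (H1), (H2) and $M\le cK\log N$ with $c<c_I$. Fix a set $T$ of $r$ items and condition on $T\subseteq S$. There is $\kappa>0$ such that, w.o.p. over $(\mathbf X_T,\mathbf y)$,*
$$
\big\|\,\mathrm{Law}(\mathbf X_{T^c}\mid\mathbf X_T,\mathbf y)-\mathrm{Law}(\mathbf X_{T^c}\mid\mathbf y)\,\big\|_{\rm TV}\le N^{-\kappa}.
$$

*Proof:* See Sec. VI-C.

The matrix $\mathbf X_{T^c}$ contains $K-r$ active columns. If their positions were known, they would typically reveal order $\log N$ nats about $\mathbf X_T$. The theorem says that hiding their positions removes this dependence. The small size of the exceptional event is essential, because decoding errors are caused by columns whose probability is about $1/K$.

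**Corollary 1.** *Under the assumptions of Theorem 3 with $r=1$, every decoder satisfies, uniformly in $\tau\in\mathbb R$,*
$$
\frac{\mathbb E|S_H\cap S|}{K}+e^\tau\frac{N-L}{N-K}\ \ge\ (1-N^{-\kappa})\Big[\mathbb P(\lambda_1\le\tau\mid1\in S)+e^\tau\,\mathbb P(\lambda_1>\tau\mid1\notin S)\Big]-N^{-\omega(1)} .
$$

The bracket is the weighted error of the direct test with threshold $\tau$. Thus every decoder obeys the Neyman–Pearson bound for a test that sees a single column, up to a factor $1-N^{-\kappa}$.

**Theorem 4.** *In Models GT and CS, if $c<c^*$, then $P_e\to1$ for every decoder.*

*Proof:* See Sec. VI-D, which also proves Corollary 1, and Sec. VI-E.

Theorems 1, 2 and 4 show that $c^*K\log N$ is the exact threshold.

## V. Finding Non-Defective Items via Group Testing and Compressive Sensing

For $b=0$ we have $c_k=\theta/D_k$, and (2) becomes (1). Table I gives the constants in two cases. The first is the noise model of [1], with additive noise $q<1$ and dilution $u\in(0,1)$. There $W(0|z)=(1-q)u^z$, and we write $\gamma=(1-q)e^{-\nu(1-u)}$. The second is $Y=Z+\mathcal N(0,1/\mathsf{snr})$.

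**Table I. The constants in (1).**

| | Group testing | Linear measurements |
|---|---|---|
| $D_0$ | $\nu\,d(\gamma\Vert u\gamma)$ | $\mathsf{snr}/(2+2\,\mathsf{snr})$ |
| $D_1$ | $\nu\sum_z\pi_z\,d\big((1-q)u^z\Vert(1-q)u^{z+1}\big)$ | $\mathsf{snr}/2$ |
| $I$ | $H_b(\gamma)-\sum_z\pi_zH_b((1-q)u^z)$ | $\frac12\log(1+\mathsf{snr})$ |

Without dilution, a negative test clears its whole pool. Then $D_0=\infty$, so $c^*=0$ when $b=0$. The same method finds the threshold on the smaller scale.

**Corollary 2.** *Let $u=0$, $\theta<1$, $L/N\to\alpha\in(0,1)$ and $M/K\to a$. Put $a^*=\frac1{\nu\gamma}\log\frac1{1-\alpha}$. If $a>a^*$, the direct scheme has $P_e\to0$. If $a<a^*$, every decoder has $P_e\to1$.*

*Proof:* See Sec. VI-D.

We note the following consequences.

(a) For $b=0$, any fixed amount of dilution raises the number of tests to order $K\log K$. The bound from Fano's inequality is therefore not tight, even in order. The case $\theta=1$ includes the regime of [1], in which $K$ is proportional to $N$. There the threshold is $K\log K/D_1$.

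(b) For $b=0$ and $D_0<\infty$, the direct scheme is optimal whenever $\theta\le D_0/(D_0+I)$. For linear measurements at $\mathsf{snr}=1$, this covers $\theta\le0.419$. For larger $\theta$ the indirect scheme is optimal.

(c) In Model CS, $c_k=(\sqrt\theta+\sqrt b)^2/D_k$. For linear measurements this gives
$$
c^*=\min\left\{2\Big(1+\frac1{\mathsf{snr}}\Big)(\sqrt\theta+\sqrt b)^2,\ \max\left\{\frac{2(1-\theta)}{\log(1+\mathsf{snr})},\ \frac{2(\sqrt\theta+\sqrt b)^2}{\mathsf{snr}}\right\}\right\}.
$$

(d) The case $b=1$ gives the exact recovery threshold for every channel in the two models. The noiseless and symmetric-noise cases are those of [11]–[13].

## VI. Proofs of the Main Results

### A. Preliminary Lemmas

A pair $(\lambda^0,\lambda^1)$ of extended real random variables *has exponent $e$ given $\mathcal F$* if the following limits hold in probability:

- for each $s\in(0,1)$, both $\log\mathbb E[e^{s\lambda^0}|\mathcal F]$ and $\log\mathbb E[e^{-(1-s)\lambda^1}|\mathcal F]$ equal $-(c\,e(s)+o(1))\log N$;
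- if $D=\sup_se(s)/s$ is finite, then $\lambda^0/\log N\to-cD$.

In Model GT, two items *collide* if they share a test. In Model CS, no two items collide. The next two lemmas are proved in the Appendix.

**Lemma 1.** *Both models have the following properties.*

*(a) Conditions (H1) and (H2) hold, and $\mathbb E\log g_{K-1}\to I$.*

*(b) Let $M=O(K\log N)$ and fix $r$. W.o.p., each active item collides with at most $\log^3N$ active items, and each collision-free $r$-set $T\subseteq S$ satisfies $G(T)\le(1+o(1))\prod_{i\in T}e^{\lambda_i}$.*

*(c) For $j\notin S$ and $i\in S$, the pair $(\lambda_j,\lambda_i)$ has exponent $e_0$ given $(S,\mathbf y)$. Also, $e_0(s)\le(1-s)I$.*

*(d) In Model CS, $\psi(Y,Z)$ is sub-Gaussian, $\mathbb E[\psi|Z]=0$ and $\mathbb E\,\partial_z\psi=-2D_1$.*

**Lemma 2.** *Let $e\ge0$ be concave and differentiable, and let $c<\Gamma_b(e)$. There are $x\in\mathbb R$ and $\eta>0$, depending only on $(e,c,\theta,b)$, with the following property. Let $(\lambda^0,\lambda^1)$ have exponent $e$ given $\mathcal F$, fix $\epsilon>0$, and put $\mathcal J=[(x-\epsilon)\log N,(x+\epsilon)\log N]$. Then, w.h.p.,*
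$$
\mathbb P(\lambda^1\in\mathcal J|\mathcal F)\ge N^{-\theta+\eta},\qquad
\mathbb P(\lambda^0\in\mathcal J|\mathcal F)\ge\begin{cases}N^{-b+\eta},&b>0,\\1-o(1),&b=0.\end{cases}
$$

**Lemma 3.** *Let $v\ge0$ be a symmetric function of i.i.d. variables $X_1,\dots,X_k$, and let $v_j=\mathbb E[v|X_1,\dots,X_j]$. For $0<\rho\le1$,*
$$
\mathbb Ev_j^{1+\rho}-(\mathbb Ev)^{1+\rho}\le\frac jk\big[\mathbb Ev^{1+\rho}-(\mathbb Ev)^{1+\rho}\big].
$$
*For $\rho=1$, the function $v$ may take either sign.*

*Proof.* The functional $\Psi(w)=\mathbb Ew^{1+\rho}-(\mathbb Ew)^{1+\rho}$ is convex on nonnegative functions [21]. For $\rho=1$ it is the variance, which is convex on all functions. Apply $\Psi$ to $x\mapsto\mathbb E[v|X_1,\dots,X_j,X_k=x]$. By symmetry, the expected result is $\mathbb Ev_{j+1}^{1+\rho}-\mathbb Ev_j^{1+\rho}$. By Jensen's inequality it is nondecreasing in $j$. Hence $\mathbb Ev_j^{1+\rho}$ is convex in $j$. ∎

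Under (H1), $\log g$ has bounded exponential moments on both sides. Thus $\mathbb Eg^\rho\le1+\rho I+C\rho^2+o(1)$ for $0<\rho\le\rho_0/2$. Applying Lemma 3 to $g(\cdot,y)$ and averaging over $y$ gives
$$
\mathbb E\,G(J)^\rho\le\exp\Big\{\frac{M|J|}{K}\big(\rho I+C\rho^2+o(1)\big)\Big\},\qquad J\subseteq S. \tag{4}
$$

### B. Proofs of Theorems 1 and 2: Sufficient Number of Observations

**Lemma 4.** *Let $0<s<1$ and $a>s\theta+(1-s)b$. Let $\ell_i$ be scores, and let $\mathcal F_i$ be $\sigma$-fields that determine $S$. Suppose that w.h.p., for all $i$ simultaneously,*
$$
\mathbb E[e^{s\ell_i}|\mathcal F_i]\le N^{-a}\ \ (i\notin S),\qquad \mathbb E[e^{-(1-s)\ell_i}|\mathcal F_i]\le N^{-a}\ \ (i\in S).
$$
*Then w.h.p. the $L$ lowest scores belong to inactive items.*

*Proof.* Put $\tau=(b-\theta)\log N$, and count only items whose displayed bound holds. By Markov's inequality, the expected number of active items with $\ell_i\le\tau$ is at most $KN^{(1-s)(b-\theta)-a}=o(1)$. The expected number of inactive items with $\ell_i>\tau$ is at most $N^{1-s(b-\theta)-a}=o(n)$. So w.h.p. at least $N-K-(n-1)=L$ items score at most $\tau$, and all such items are inactive. ∎

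Theorem 2 follows from Lemmas 4 and 1(c).

For Theorem 1, choose $s$ with $c\,e_1(s)>s\theta+(1-s)b$. In Model GT, $I$ and $e_1(s)$ are continuous in the amount of added noise. We may therefore assume that $W$ is bounded away from zero.

**Lemma 5.** *If $c>c_I$ and $\eta>0$, then w.h.p. $|S\setminus\hat S_i|\le\eta K$ for all $i$.*

*Proof.* Choose $\delta>0$ with $3\delta<\eta\,(I-(1-\theta)/c)$. The variable $\log g_{K-1}$ has mean $I+o(1)$ and bounded exponential moments. Hence, w.h.p., all $(K-1)$-subsets of $S$ have $G\ge e^{M(I-\delta)}$. For each $i$, one of these subsets avoids $i$.

By (4) with small $\rho$, and a union bound over $2^K=e^{o(M)}$ sets, w.h.p. $G(J)\le e^{M(|J|I/K+\delta)}$ for all $J\subseteq S$. At most $e^K(N/K)^{K-|J|}$ sets of size $K-1$ meet $S$ exactly in $J$. Consider the sum of $G$ over the $(K-1)$-sets that miss more than $\eta K$ active items. By (3), its conditional mean given $(S,\mathbf X_S,\mathbf y)$ is at most
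$$
\max_{j\le(1-\eta)K}\exp\Big\{M\Big[\frac jKI+\delta+\Big(1-\frac jK\Big)\frac{1-\theta}c+o(1)\Big]\Big\}\le e^{M(I-2\delta)}.
$$
By Markov's inequality, w.h.p. none of these sets is a maximizer. ∎

Let $\mathcal F_i$ be generated by $S$, $\mathbf y$ and all columns other than $i$. It determines $\hat S_i$ and $Z_t^-=\sum_{j\in S\setminus\{i\}}X_{tj}$. Given $\mathcal F_i$, the entries of $\mathbf X_i$ are independent. We show that w.h.p., for all $i$, the conditional expectations in Lemma 4 are at most
$$
N^{-c\,e_1(s)+O(\sqrt\eta)+o(1)}. \tag{5}
$$
Taking $\eta$ small then proves Theorem 1.

*Model GT.* Let $R_t$, $R_t'$ and $\hat R_t$ be the values of $W(Y_t|z+1)/W(Y_t|z)$ at $z=Z_t$, $Z_t^-$ and $\hat Z_t$. They are bounded above and away from zero. Given $\mathcal F_i$, the probability that $X_{ti}=1$ is $p$ for inactive $i$, and $pR_t'+O(p^2)$ for active $i$. The logarithms of the two expectations are therefore at most
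$$
p\sum_t(\hat R_t^{\,s}-1)\qquad\text{and}\qquad p\sum_tR_t'(\hat R_t^{\,s-1}-1)+o(1).
$$
W.h.p. all columns have weight $O(\log N)$. By Lemma 5, $R_t=R_t'=\hat R_t$ outside $O(\eta M)$ rows. The averages of $R_t$ and $R_t^s$ converge in probability to $1$ and $1-e_1(s)/\nu$. This gives (5).

*Model CS.* Put $\psi_t=\psi(Y_t,Z_t)$, so that w.h.p. $\|\boldsymbol\psi\|^2=(2D_1+o(1))M$. There are $e^{O(M)}$ candidates for $\hat S_i$. A chi-squared tail bound and Lemma 5 thus give $\|\hat{\mathbf Z}-\mathbf Z\|^2=O(\eta M)$ for all $i$, w.h.p. Since $\psi$ is Lipschitz in $z$, we get $\|\hat{\boldsymbol\psi}-\boldsymbol\psi\|^2=O(\eta M)$. For inactive $i$, the Gaussian moment generating function now gives (5).

For active $i$, the conditional density of $X_{ti}$ is proportional to $e^{-Kx^2/2}W(Y_t|Z_t^-+x)$. Its logarithm has second derivative at most $-(K-C)$. Any such density has variance at most $1/(K-C)$ [23], and so do its exponential tilts. Hence $X_{ti}$ is sub-Gaussian with this variance proxy about its conditional mean $\mu_t$. Integration by parts gives $K\mu_t=\mathbb E[\psi_t|\mathcal F_i]$, so
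$$|K\mu_t-\psi(Y_t,Z_t^-)|\le C(|\mu_t|+K^{-1/2}).$$
W.h.p. all columns satisfy $\|\mathbf X_i\|^2=O(\log N)$, and then $\|K\boldsymbol\mu-\boldsymbol\psi\|=o(\sqrt M)$. Finally,
$$
\log\mathbb E[e^{-(1-s)\hat\lambda_i}|\mathcal F_i]\le-(1-s)\Big(\langle\boldsymbol\mu,\hat{\boldsymbol\psi}\rangle-\frac{\|\hat{\boldsymbol\psi}\|^2}{2K}\Big)+\frac{(1-s)^2\|\hat{\boldsymbol\psi}\|^2}{2(K-C)}.
$$
The right side is $-\frac MK[s(1-s)D_1+O(\sqrt\eta)+o(1)]$, which gives (5). ∎

### C. Proof of Theorem 3: Decoupling

We measure how much the law of $\mathbf X_{T^c}$ changes when one row of $\mathbf X_T$ is resampled. The other rows leave the active set widely spread (Lemma 6). Averaging over a spread set damps the change (Lemma 7). A moment inequality then combines the rows.

Throughout, we condition on $T\subseteq S$, and write $S'=S\setminus T$ and $k=K-r$. The first lemma combines a Gallager-type bound [24] with the planting argument used for all-or-nothing results, as in [17].

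**Lemma 6.** *Let $S''$ be a fresh sample from the posterior law of $S'$ given $(\mathbf X,\mathbf y)$. There is $\kappa_1>0$ such that $|S'\cap S''|<KN^{-\kappa_1}$ w.o.p. This remains true if one observation is deleted.*

*Proof.* Let $\Lambda$ be the average of $G(T\cup A)$ over the $k$-subsets $A$ of $T^c$. It is the density of the data with respect to $\mathbb Q$, so $\mathbb E\Lambda^{-\rho}\le1$ for $0<\rho\le1$. Let $\Lambda_j$ be the contribution of the sets with $|A\cap S'|=j$. Then
$$
\mathbb P(|S'\cap S''|=j)=\mathbb E\frac{\Lambda_j}\Lambda\le\mathbb E\Big(\frac{\Lambda_j}\Lambda\Big)^{\rho/2}\le(\mathbb E\Lambda_j^\rho)^{1/2}.
$$
Split $\Lambda_j$ according to $J=A\cap S'$. Each $J$ accounts for a fraction at most $(K/N)^j$ of the sets $A$. Subadditivity and concavity of $x^\rho$, with (3) and (4), give
$$
\mathbb E\Lambda_j^\rho\le\Big(\frac{eK}j\Big)^j\Big(\frac KN\Big)^{\rho j}N^{c(j+r)(\rho I+C\rho^2+o(1))}.
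$$
Since $cI<1-\theta$, we can choose $\rho$ and $\kappa_1\in(0,\theta)$ with $\rho(1-\theta)-c(\rho I+C\rho^2)\ge3\kappa_1$. For $j\ge KN^{-\kappa_1}$ the bound is at most $N^{O(1)-\kappa_1j}$. Summing over these $j$ proves the lemma. Only an upper bound on $M$ was used. ∎

**Lemma 7.** *Let $f,f'$ be symmetric densities with respect to $Q^k$. Put $h=(f+f')/2$ and $\varphi=(f-f')/(f+f')$, with $0/0=0$. Let $\mu$ be a law on $k$-sets, and put*
$$
\chi=\sum_{A,A'}\mu(A)\mu(A')\frac{|A\cap A'|}k,\qquad F(x)=\sum_A\mu(A)f(x_A),\qquad F'(x)=\sum_A\mu(A)f'(x_A).
$$
*For $0\le\sigma\le1$ and $B>0$, let $\beta_1=\mathbb E_Q[h\,\mathbb I_{|\varphi|>\sigma}]$ and $\beta_2=\mathbb E_Q[h\,\mathbb I_{h>B}]$. Then*
$$
\mathbb E_Q\big(\sqrt F-\sqrt{F'}\big)^2\le2\sigma^2\big(\sqrt{\chi B}+2\beta_2\big)+6\beta_1 .
$$

*Proof.* Put $H=(F+F')/2$ and $\bar\varphi=(F-F')/(F+F')$. The left side is at most $2\,\mathbb E_Q[H\bar\varphi^2]$. The number $\bar\varphi\in[-1,1]$ is the average of $\varphi(x_A)$ with weights $\mu(A)h(x_A)/H$. Since $\bar\varphi^2\le\sigma|\bar\varphi|+(|\bar\varphi|-\sigma)_+$, Jensen's inequality gives
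$$
\mathbb E_Q[H\bar\varphi^2]\le\sigma\,\mathbb E_Q\Big|\sum_A\mu(A)\,(h\varphi)(X_A)\Big|+\beta_1 .
$$
Write $h\varphi=v+w$, where $v=h\varphi\,\mathbb I_{\{h\le B,\,|\varphi|\le\sigma\}}$. Then $\mathbb E_Qv^2\le B\sigma^2$ and $\mathbb E_Q|w|\le\sigma\beta_2+\beta_1$. Also $|\mathbb E_Qv|\le\mathbb E_Q|w|$, because $h\varphi$ has mean zero.

The covariance of $v(X_A)$ and $v(X_{A'})$ is the variance of $\mathbb E_Q[v(X_A)|X_{A\cap A'}]$. By Lemma 3 it is at most $B\sigma^2|A\cap A'|/k$. The expectation on the right of the last display is therefore at most $\sigma\sqrt{\chi B}+2\sigma\beta_2+2\beta_1$. Substitution proves the lemma. ∎

*Resampling one row.* Let $\xi_t$ be row $t$ of $\mathbf X_T$, and let $f_t$ be the density $f$ for $(\xi_t,Y_t)$. The set $S'$ is uniform and independent of $(\mathbf X_T,\mathbf y)$. Thus the conditional density of $\mathbf X_{T^c}$, with respect to the product of the laws $Q$, is
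$$
\Phi^2(\mathbf x)=\binom{N-r}k^{-1}\sum_A\prod_tf_t(x_{tA}).
$$
Regard $\Phi\ge0$ as a unit vector in $L^2$ that depends on $(\mathbf X_T,\mathbf y)$. Given $\mathbf y$, the rows $\xi_t$ are independent. Let $\Phi^{(t)}$ result from resampling $\xi_t$, let $\mathbb E'$ average over the new value $\xi_t'$, and put
$$V=\sum_t\mathbb E'\|\Phi-\Phi^{(t)}\|^2\le2M .$$

The density $\Phi^2$ is the product of two factors. The first is the density of the rows other than $t$, which does not involve $\xi_t$. The second is the function $F$ of Lemma 7, with $f=f_t$ and with $\mu=\mu_t$, the posterior law of $S'$ given all observations except $t$. Let $\chi_t$ be the mean of $\chi(\mu_t)$ given $(\mathbf X_T,\mathbf y)$. Lemma 7 yields
$$
V\le\sum_t\mathbb E'\Big[2\sigma_t^2\big(\sqrt{\chi_tB}+2\beta_{2,t}\big)+6\beta_{1,t}\Big]. \tag{6}
$$
Two posterior samples have the same joint law as the true set and one posterior sample. Lemma 6 and Markov's inequality therefore give $\max_t\chi_t\le3N^{-\kappa_1}$ w.o.p. Take $B=N^{\kappa_1/2}$.

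Under (H2)(a), take $\sigma_t=\mathbb I_{\xi_t\ne\xi_t'}$. Then $\beta_{1,t}=\beta_{2,t}=0$ for large $N$. The variables $\mathbb E'\sigma_t^2$ are i.i.d. in $[0,1]$ with mean $O(1/K)$. Their sum is at most $\log^2N$ w.o.p.

Under (H2)(b), take $\sigma_t=\sigma$, so that $M\sigma^2=\tilde O(1)$. By the symmetry between $\xi$ and $\xi'$, we have $\mathbb E\beta_{1,t}=\mathbb P(|\varphi(U)|>\sigma)=N^{-\omega(1)}$. Hence $\sum_t\mathbb E'\beta_{1,t}\le1/N$ w.o.p. Next, $h\mathbb I_{h>B}\le f\mathbb I_{f>B}+f'\mathbb I_{f'>B}$, so (H1) gives
$$
\mathbb E\beta_{2,t}\le2\,\mathbb P(g>\sqrt B)+2\,\mathbb P(g_r<1/\sqrt B)=N^{-\Omega(1)}.
$$
By a Chernoff bound, $\sum_t\mathbb E'\beta_{2,t}\le MN^{-\Omega(1)}+\log^2N$ w.o.p.

In both cases, (6) gives $V\le N^{-\kappa_2}$ w.o.p., for some $\kappa_2>0$.

*Combining the rows.* We use the following consequence of [22, Theorem 2]. If $\zeta$ is a function of independent variables, and $\zeta^{(t)}$ is its value when variable $t$ is resampled, then for $l\ge2$,
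$$
\|(\zeta-\mathbb E\zeta)_+\|_l\le\sqrt{3l}\,\Big\|\Big(\sum_t\mathbb E'(\zeta-\zeta^{(t)})^2\Big)^{1/2}\Big\|_l .
$$
Apply this, given $\mathbf y$, to $\zeta=\|\Phi-\mathbb E[\Phi|\mathbf y]\|$. By the triangle inequality, the inner sum is at most $V$. The Efron–Stein inequality, applied to each coordinate of $\Phi$, gives $\mathbb E[\zeta^2|\mathbf y]\le\mathbb E[V|\mathbf y]$. Hence, for every fixed $l$,
$$\mathbb E\zeta^l=O(\mathbb EV^{l/2})=O(N^{-\kappa_2l/2}).$$
So $\zeta+\mathbb E[\zeta|\mathbf y]\le N^{-\kappa_2/4}$ w.o.p.

The total variation distance between two laws is at most the $L^2$ distance between the square roots of their densities. Moreover, $\mathrm{Law}(\mathbf X_{T^c}|\mathbf y)$ is the mixture of the conditional laws over a fresh copy of $\mathbf X_T$. The distance in the theorem is therefore at most $\zeta+\mathbb E[\zeta|\mathbf y]$. ∎

### D. Proof of Theorem 4: The Case $c<\min\{c_0,c_I\}$

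If $c<c^*$, then either $c<\min\{c_0,c_I\}$ or $c<c_1$. We begin with the first case, in which $\theta<1$. It suffices to consider deterministic decoders.

**Lemma 8.** *Under the assumptions of Theorem 3, let $T$ be a uniform $r$-subset of $S$. Let $w=w(\mathbf X_T,\mathbf y)\in[0,1]$ satisfy $w\,G(T)\le a$. Then*
$$
\mathbb E\big[w\,\mathbb I_{T\cap S_H=\emptyset}\big]\le a\Big(\frac{N-L}{N-K}\Big)^r+N^{-\kappa}\,\mathbb Ew+N^{-\omega(1)}.
$$

*Proof.* Given $T$, draw $\mathbf X_{T^c}$ from its law given $\mathbf y$ alone. By Theorem 3, this changes the expectation by at most the last two terms. Next, replace $\mathbf X_T$ by fresh i.i.d. columns. This introduces the density $G(T)$, and $wG(T)\le a$.

In the resulting experiment, the law of the data depends only on $S'=S\setminus T$. Given $S'$ and the data, $T$ is a uniform $r$-subset of the $N-K+r$ items outside $S'$. It avoids $S_H$ with probability at most $((N-L)/(N-K))^r$. ∎

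For Corollary 1, take $T=\{i\}$, $w=\min\{1,e^{\tau-\lambda_i}\}$ and $a=e^\tau$. Then $\mathbb Ew$ is the bracket in the corollary, and $\mathbb Ew\le\mathbb E|S_H\cap S|/K+\mathbb E[w\,\mathbb I_{i\notin S_H}]$.

**Proposition 1.** *In either model, let $M\le cK\log N$ with $c<c_I$. For a set $\mathcal J\subset\mathbb R$, which may depend on $N$, put $P_{\mathcal J}=\mathbb Q(\lambda_1\in\mathcal J|\mathbf y)$. Suppose that for some fixed $\delta>0$, w.h.p.,*
$$
P_{\mathcal J}\ge(1+\delta)\frac{N-L}{N-K}\qquad\text{and}\qquad KP_{\mathcal J}\,e^{\inf\mathcal J}\ge N^\delta. \tag{7}
$$
*Then $P_e\to1$ for every decoder.*

*Proof.* When (7) holds and $\lambda_i\in\mathcal J$, put $w_i=e^{-\lambda_i}/(KP_{\mathcal J})$. Otherwise put $w_i=0$. Then $w_i\le N^{-\delta}$. Let $\Sigma_r$ be the sum of $w_{i_1}\cdots w_{i_r}$ over ordered collision-free $r$-tuples of distinct active items.

We have $\mathbb E\Sigma_1\to1$. The columns are independent under $\mathbb Q$, so Lemma 1(b) gives $\mathbb E\Sigma_r\le1+o(1)$. Lemma 1(b) also gives, w.o.p.,
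$$
0\le\Sigma_1^r-\Sigma_r\le r^2(1+\log^3N)\,N^{-\delta}\,\Sigma_1^{r-1}.
$$
Exceptional events do not affect these moments, since $\Sigma_1\le K$. Taking $r=2$ shows that $\mathbb E\Sigma_1^2\le1+o(1)$. Hence $\Sigma_1\to1$ in probability, and then $\Sigma_r\to1$ in probability for every fixed $r$.

Let $\Sigma_r'$ be the part of $\Sigma_r$ that comes from tuples outside $S_H$. Apply Lemma 8 to $\prod_{i\in T}w_i$, multiplied by the indicator of the bound on $G(T)$ in Lemma 1(b). By (7) we may take
$$a=(1+o(1))\Big(\frac{N-K}{(1+\delta)K(N-L)}\Big)^r.$$
This gives $\mathbb E\Sigma_r'\le(1+\delta)^{-r}+o(1)$. When the decoder succeeds, $\Sigma_r'=\Sigma_r$. Therefore
$$
1-P_e\le\mathbb P(\Sigma_r<\tfrac12)+2\,\mathbb E\Sigma_r'\le2(1+\delta)^{-r}+o(1).
$$
Since $r$ is arbitrary, $P_e\to1$. ∎

It remains to verify (7). Put $b'=\min\{b,1-\theta\}$, so that $N-L=N^{1-b'+o(1)}$. By Lemma 1(c), $\Gamma_{1-\theta}(e_0)\ge c_I$. Hence $c<\Gamma_{b'}(e_0)$. Take $\mathcal J$ from Lemma 2, applied with $b'$ to the direct scores, and with $\epsilon=\eta/4$.

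If $b'>0$, the first condition in (7) follows from $P_{\mathcal J}\ge N^{-b'+\eta}$. If $b'=0$, it follows from $P_{\mathcal J}\to1$, $L\ge\alpha N$ and $K=o(N)$. The second condition follows from
$$
N^{-\theta+\eta}\le\mathbb P(\lambda_1\in\mathcal J\mid1\in S,\mathbf y)\le P_{\mathcal J}\,e^{\inf\mathcal J}N^{2\epsilon}.
$$
This completes the first case. ∎

*Proof of Corollary 2.* Given $\mathbf y$, an inactive item avoids all negative tests with probability $e^{-a\nu\gamma}+o(1)$, w.h.p., independently across items. An item in a negative test is inactive and has score $-\infty$. If $a>a^*$, there are w.h.p. more than $L$ such items. Every other item has score at least $-C$, because $g_1(0,y)=1+O(1/K)$ and $g_1(1,1)\ge1$. If $a<a^*$, Proposition 1 applies with $\mathcal J=[-C,\infty)$. ∎

### E. Proof of Theorem 4: The Case $c<c_1$

We exchange one active item for one inactive item, as in [13]. Since a correct answer is not unique here, the exchanges must also be counted. Write $S_{ij}=(S\setminus\{i\})\cup\{j\}$.

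Fix the data, and hence $S_H$. Call a $K$-set $S$ *exchangeable* if $S\cap S_H=\emptyset$ and
$$
\sum_{i\in S}\sum_{j\in S_H}G(S_{ij})\ge nN^\delta G(S). \tag{8}
$$
A given $K$-set arises as $S_{ij}$ in at most $n$ ways. Indeed, $j$ is its only element in $S_H$, and $i$ is one of the $N-L-(K-1)=n$ items outside both it and $S_H$. Summing (8) shows that the exchangeable sets have posterior probability at most $N^{-\delta}$. It thus suffices to find $\delta>0$ such that, w.h.p., success implies (8) for the true set.

Let $\mathcal F$ be generated by $(S,\mathbf Z,\mathbf y)$. Below we define scores $\lambda_j^0$ for $j\notin S$ and $\lambda_i^1$ for $i\in S$. They have exponent $e_1$ given $\mathcal F$, and w.h.p., uniformly over non-colliding pairs,
$$
\log\frac{G(S_{ij})}{G(S)}=\lambda_j^0-\lambda_i^1+o(\log N). \tag{9}
$$
Take $\mathcal J$ from Lemma 2 with $\epsilon=\eta/16$. Call $j\notin S$ a *partner* of $i\in S$ if $\lambda_j^0\in\mathcal J$ and the two do not collide. We will also show that, w.h.p.:

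(i) at least $N^{\eta/2}$ active items have $\lambda_i^1\in\mathcal J$;

(ii) every active item has at least $2n$ partners if $b>0$, and $N-K-o(N)$ partners if $b=0$.

On success, $S_H$ omits exactly $n-1$ inactive items and has size at least $\alpha N$. By (ii), it contains at least $\alpha n/2$ partners of each active item. Then (i) and (9) give (8) with $\delta=\eta/4$.

*Model CS.* Expand $\log W(Y_t|\cdot)$ about $Z_t$ with increment $\Delta_t=X_{tj}-X_{ti}$. The cubic remainders sum to $\tilde O(MK^{-3/2})=o(1)$ w.o.p. The variables $K\Delta_t^2\,\partial_z\psi(Y_t,Z_t)$ are i.i.d. and sub-exponential, with mean $-4D_1+o(1)$. By Bernstein's inequality, w.o.p.,
$$
\log\frac{G(S_{ij})}{G(S)}=\langle\boldsymbol\psi,\mathbf X_j-\mathbf X_i\rangle-(2cD_1+o(1))\log N .
$$
The active columns can be written as $\mathbf X_i=\mathbf Z/K+\mathbf H_i-\bar{\mathbf H}$. Here the $\mathbf H_i$ have i.i.d. $\mathcal N(0,1/K)$ entries independent of $\mathcal F$, and $\bar{\mathbf H}$ is their average. By Lemma 1(d), $\langle\boldsymbol\psi,\mathbf Z/K-\bar{\mathbf H}\rangle$ has mean zero and variance $O(M/K^2)$. So (9) holds with
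$$
\lambda_j^0=\langle\boldsymbol\psi,\mathbf X_j\rangle-\frac{\|\boldsymbol\psi\|^2}{2K},\qquad
\lambda_i^1=\langle\boldsymbol\psi,\mathbf H_i\rangle+\frac{\|\boldsymbol\psi\|^2}{2K}.
$$
Given $\mathcal F$, these are independent Gaussian variables with exponent $e_1$. Lemma 2 and binomial concentration give (i) and (ii).

*Model GT.* Put $R_t^\pm=W(Y_t|Z_t\pm1)/W(Y_t|Z_t)$, with $R_t^-=1$ if $Z_t=0$. Then (9) holds exactly with
$$
\lambda_j^0=\sum_{t:X_{tj}=1}\log R_t^+,\qquad\lambda_i^1=-\sum_{t:X_{ti}=1}\log R_t^- .
$$
Given $\mathcal F$, the rows are independent, and the active items in test $t$ form a uniform $Z_t$-subset of $S$. The two conditional log-moments are therefore $\sum_t\log(1+a_t/K)$, where
$$a_t=\nu\big((R_t^+)^s-1\big)\qquad\text{and}\qquad a_t=Z_t\big((R_t^-)^{1-s}-1\big),$$
respectively. Both means tend to $-e_1(s)$; for the second, use $z\pi_z=\nu\pi_{z-1}$. Since $\mathbb E[R_t^\pm|Z_t]\le1$, the $a_t$ have a bounded moment of some order greater than one. So the weak law of large numbers applies, and w.h.p. $\max_t|a_t|/K=N^{-\Omega(1)}$. This proves the first requirement in the definition of the exponent.

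Next, $D_1=\nu\sum_z\pi_zD(W(\cdot|z)\|W(\cdot|z+1))$. If it is finite, then $\log R_t^+$ is uniformly integrable, because $\mathbb P(Z_t=z)\le e^\nu\pi_z$. The score $\lambda_j^0$ is a sum of $(c\nu+o(1))\log N$ i.i.d. copies of this variable. Hence $\lambda_j^0/\log N\to-cD_1$, which is the second requirement.

W.o.p., all columns have weight at most $\log^2N$ and all $Z_t\le\log N$. To prove (ii), condition also on $\mathbf X_S$. An inactive item avoids the tests of $i$ with probability $1-o(1)$. Deleting those tests changes the log-moments by $o(1)$, uniformly in $i$. By Lemma 2, an inactive item is thus a partner of $i$ with probability at least $\frac12N^{-b+\eta}$ if $b>0$, and $1-o(1)$ if $b=0$. The inactive columns are independent, so a Chernoff bound and a union bound over $i$ give (ii).

To prove (i), let $\Sigma$ count the active items with $\lambda_i^1\in\mathcal J$ and weight at most $\log^2N$. Then $\mathbb E[\Sigma|\mathcal F]\ge N^{\eta-o(1)}$ w.h.p. Consider two active items and one row, given $\mathcal F$. The probability of the pattern $(0,0)$ is at most the product of its marginals. The probability of $(1,0)$ is $K/(K-1)$ times that product. Hence a non-colliding pair of columns of weight at most $\log^2N$ has probability at most $1+o(1)$ times the product. Counting equal and colliding pairs separately, we get
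$$
\mathbb E[\Sigma^2|\mathcal F]\le(1+o(1))\,\mathbb E[\Sigma|\mathcal F]^2+(1+\log^3N)\,\mathbb E[\Sigma|\mathcal F].
$$
Chebyshev's inequality gives (i). This completes the proof of Theorem 4. ∎

## VII. Conclusions

We found the exact number of observations needed to identify $L$ inactive items from i.i.d. inputs, in group testing and in compressive sensing. Below $K\log(N/K)/I$ observations, joint decoding offers no advantage over scoring the items one at a time. Above that number, a decoder can reach the threshold it would have if, when testing each item, it knew the other active items.

The converse concerns i.i.d. inputs, as in [1], and structured designs may need fewer tests. Model CS has equal nonzero coefficients. With unequal coefficients the active set can be recovered in several steps [16], and the corresponding threshold is not determined here. The indirect scheme uses exhaustive search, and we do not know whether its threshold can always be reached in polynomial time.

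## Appendix

### A. Proof of Lemma 1 for Model GT

Discard the outputs with $\bar W_0(y)=0$, which never occur. Let $a_k(y)$ and $a_k^+(y)$ be the means of $W(y|Z)$ and $W(y|Z+1)$ for $Z\sim\mathrm{Bin}(k,p)$. For $k=K-O(1)$ they converge to $\bar W_0(y)$ and $\bar W_1(y)$. Each is either identically zero or eventually bounded away from zero. The same holds for any fixed shift of $Z$. Thus $g$ and $f$ are bounded, which gives (H1) and (H2)(a). The difference $\mathbb E\log g-\mathbb E\log g_{K-1}$ is the conditional mutual information of one input. It is at most $H_b(p)\to0$. This proves (a).

W.o.p., all columns have weight at most $\log^2N$ and all $Z_t\le\log N$. This bounds the collisions. We have $a_{k+1}/a_k=1+p(a_k^+/a_k-1)$, and $a_k^+/a_k$ changes by $O(p)$ when $k$ changes by one. Hence the ratio of $g_r$ to the product of the $r$ factors $g_1$ is $1+O(p^2)$ in a row containing no item of $T$. It is $1+O(p)$ in a row containing exactly one. Multiplying over the rows proves (b).

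Put $R=\bar W_1/\bar W_0$, whose mean under $\bar W_0$ is one. Then
$$g_1(0,y)=1-p(R(y)-1)+o(p),\qquad g_1(1,y)=R(y)(1+o(1)).$$
It follows that $\mathbb E_Q[g_1(X,y)^s]=1+p[R^s-1-s(R-1)]+o(p)$. The law of large numbers gives the log-moment of the inactive score. That of the active score is the same, since
$$\mathbb E[e^{-(1-s)\lambda_i}\mid i\in S,\mathbf y]=\mathbb E_{\mathbb Q}[e^{s\lambda_i}|\mathbf y]. \tag{10}$$
If $D_0=\nu D(\bar W_0\|\bar W_1)$ is finite, then $\log R$ is bounded, and Chebyshev's inequality gives $\lambda_j/\log N\to-cD_0$. Finally,
$$e_0(s)=\lim K(1-\mathbb Eg_1^{s-1})\le(1-s)\limsup K\,\mathbb E\log g_1\le(1-s)I,$$
because mutual information is superadditive over independent inputs. This proves (c).

### B. Proof of Lemma 1 for Model CS

By assumption,
$$
\Big|\log\frac{W(y|z+x)}{W(y|z)}-x\psi(y,z)\Big|\le Cx^2. \tag{11}
$$
Since $W(\cdot|z+x)$ integrates to one, $\mathbb E[e^{x\psi}|Z]\le e^{Cx^2}$ for all $x$. Differentiating that integral twice in $x$, which (11) justifies, proves (d).

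By (11) and Jensen's inequality, $\log g\le\psi Z+C(1+Z^2)$. This gives (H1). The conditional mutual information of one input is at most $\mathbb E\,D(W(\cdot|Z)\|W(\cdot|Z-X_1))\le C/K$.

For (H2)(b), let $\Delta$ be the sum of the entries of $\xi'$ minus the sum of those of $\xi$. Put $R=W(Y|Z+\Delta)/W(Y|Z)$. Then
$$f'(U)/f(U)=R\,/\,\mathbb E[R\mid\xi,\xi',Y].$$
W.o.p., $|\Delta|\le K^{-1/2}\log N$, $|\psi|\le\log^2N$ and $\mathbb E[e^{|\psi|}|\xi,Y]\le e^{\log^2N}$; the last bound follows from Markov's inequality. By (11) and Jensen's inequality, the numerator and the denominator then both have logarithm $\tilde O(K^{-1/2})$. This proves (a).

For (b), let $x$ be the sum of the $r$ inputs in a row, and put $v=r/K$. Then $g_r$ is the conditional mean, given $Y=y$, of
$$
\frac1{\sqrt{1-v}}\exp\frac{2Zx-x^2-vZ^2}{2(1-v)}=1+xZ+\tfrac12(x^2-v)(Z^2-1)+O\big(\epsilon^3(1+|Z|)^6e^{2\epsilon|Z|}\big),
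$$
where $x$ is held fixed and $\epsilon=|x|+\sqrt v$ is small. W.o.p. under $\mathbb Q$, every row has $\epsilon=\tilde O(K^{-1/2})$ and $\mathbb E[e^{|Z|}|Y_t]\le e^{\log^2N}$. The conditional moments that occur above are then $\tilde O(1)$, and
$$
\log g_r=x\,m(y)-\tfrac12v\,m(y)^2+\tfrac12(x^2-v)\big(\mathrm{Var}(Z|Y=y)-1\big)+\tilde O(K^{-3/2}).
$$
By Bernstein's inequality given $\mathbf y$, the third terms sum to $\tilde O(\sqrt M/K)$ w.o.p. Writing $\mathbf m=(m(Y_t))_t$, we obtain
$$
\log G(T)=\sum_{i\in T}\Big(\langle\mathbf X_i,\mathbf m\rangle-\frac{\|\mathbf m\|^2}{2K}\Big)+o(1) \tag{12}
$$
w.o.p. under $\mathbb Q$. By (4), $\mathbb E_{\mathbb Q}G(T)^{1+\rho}=N^{O(1)}$ for small $\rho$. By Hölder's inequality, (12) therefore also holds w.o.p. when $T\subseteq S$. Applying it to $T$ and to the elements of $T$ proves (b).

Take $T=\{j\}$. Under $\mathbb Q$ and given $\mathbf y$, the main term of (12) is Gaussian. Its variance is $(2cD_0+o(1))\log N$ w.h.p., and its mean is minus half its variance. Both its exponential and $e^{\lambda_j}$ have conditional mean one. By Hölder's inequality, the exceptional event thus contributes $N^{-\omega(1)}$ to their moments of order $s<1$. With (10), this gives the exponent $e_0$. The Gaussian rate-distortion bound gives $I\ge-\frac12\log(1-2D_0)\ge D_0$. This proves (c). ∎

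### C. Proof of Lemma 2

Fix $s\in(0,1)$. Tilt the conditional law of $\lambda^0$ by $e^{s\lambda^0}$, and that of $\lambda^1$ by $e^{-(1-s)\lambda^1}$. Under either tilted law, the log-moment generating function at a small argument $w$ is $-c[e(s+w)-e(s)+o(1)]\log N$. By Chernoff's bound, the variable divided by $\log N$ concentrates at $x_s=-c\,e'(s)$. Undoing the tilts shows that every fixed window about $x_s$ has conditional probability at least
$$
N^{-c\,e(s)-sx_s-o(1)}\quad\text{for }\lambda^0,\qquad N^{-c\,e(s)+(1-s)x_s-o(1)}\quad\text{for }\lambda^1. \tag{13}
$$

Suppose $b>0$. Since $c<\Gamma_b(e)$, the convex function $h(s)=s\theta+(1-s)b-c\,e(s)$ is at least $3\eta$ on $(0,1)$, for some $\eta>0$. The exponents in (13) equal
$$-b+h(s)-sh'(s)\qquad\text{and}\qquad-\theta+h(s)+(1-s)h'(s).$$
If $h'$ has a zero, choose $s$ there. If $h'>0$ throughout, then $h'$ is bounded near $0$, and we choose $s$ so small that $sh'(s)\le\eta$. If $h'<0$ throughout, we choose $s$ near $1$ in the same way. In each case $x=x_s$ works.

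Suppose $b=0$. Then $D$ is finite and $cD<\theta$. Take $x=-cD$ and $\eta=(\theta-cD)/2$. The claim for $\lambda^0$ is part of the definition of the exponent. As $s\downarrow0$, we have $e(s)\to0$ and $x_s\to x$. The claim for $\lambda^1$ follows from (13) with small $s$. ∎
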